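# k-Nearest Neighbors Expectile Shortfall Regression under Gaussian Scale Mixtures: One-Sided Bias and an Exact Consistency Criterion in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which norms allow the functional k-nearest neighbors (kNN) estimator of the expectile shortfall to recover the volatility of a curve. The sample is independent. Each curve is an infinite-dimensional Gaussian vector multiplied by a random volatility from a compact interval, and the same volatility scales the response. The number of neighbors satisfies ln n ≪ k ≪ n. For every norm and almost every curve, the estimator never overstates the risk asymptotically. For a nondecreasing sequence k = kₙ, it is consistent if and only if the logarithm of the small-ball doubling ratio of the Gaussian vector is slowly varying. When the small-ball exponent is regularly varying with negative index, as for Brownian motion in the uniform norm or an L^q norm, the estimator stays below the true risk by a fixed fraction, uniformly in the number of neighbors (UCNN). We also improve the Dereich–Lifshits upper bound for randomly centered small balls to one with the optimal radius factor √e.

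**Keywords:** kNN estimator; expectile regression; expected shortfall; volatility; Gaussian measure; small-ball probability

## 1. Introduction

A conditional risk measure should rise when the market is agitated. Expected shortfall is a standard such measure [1], and its threshold can be an expectile [2] instead of a quantile [3]. Alamari, Almulhim, Kaid and Laksaci [4] estimate the expectile shortfall of a future return from the preceding curve by kNN smoothing. They leave the distance between curves to the user, and give convergence rates uniformly in the number of neighbors. Like related work on functional risk and kNN smoothing [5–8], their analysis assumes that the target is continuous for that distance.

The first ingredient of our study is volatility, for which continuity fails. A Brownian curve determines its volatility exactly, yet every ball around it contains curves of every volatility. One can still hope that most curves in a small ball have the right one, at least for a well-chosen norm. We determine the norms for which this is true.

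The second ingredient is kNN theory without continuity, which rests on the differentiation of measures [9,10]. Differentiation can fail for a single Gaussian measure on a Hilbert space [11], and it is governed there by the spectrum of the covariance [12,13]. Those results concern arbitrary regression functions. Here the regression function is a specified one, the design is a mixture of mutually singular Gaussian measures, and the norm is arbitrary. Two earlier phenomena are related. In high dimension with a fixed sample size, the nearest neighbor rule can favor the class of smaller variance [14]. In random coding, the codewords that match a source have an atypical type [15].

The third ingredient is the theory of small balls with random centers. The closest work is by Dereich and Lifshits [16], who treat a center drawn from the same Gaussian measure. We follow their idea of applying Gaussian concentration to the logarithm of the ball probability. The additional task is to compare different scales at the same center, where an explicit formula is unavailable for a general norm.

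For the Gaussian scale mixtures defined below, we prove three things. The asymptotic error of the estimator is one-sided for every norm. It vanishes exactly when a condition on centered small balls holds. Under regular variation of the small-ball exponent, no choice of k in the admissible range removes it. To our knowledge, these results are new. They do not contradict [4], whose continuity hypothesis excludes this model.

Section 2 defines the model and the estimator. Section 3 gives the pointwise criterion and Section 4 the UCNN results. Section 5 draws practical consequences, Section 6 concludes, and Section 7 proves the intermediate results.

## 2. The Model and the kNN Estimator

Let $(A_i,B_i)_{i\le n}$ be independent copies of $(A,B)\in\mathcal F\times\mathbb R$, where $(\mathcal F,\|\cdot\|)$ is a separable Banach space. Fix $p\in(0,1)$. With $EXR_p(a)$ the conditional $p$-expectile, the expectile shortfall is
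$$CEA_p(a)=\mathbb E[B\mid B>EXR_p(a),\,A=a].$$

Let $A_{n,k}$ be the distance from $a$ to its $k$-th neighbor, and put $\mathbf F_i=\mathbf F(\|A_i-a\|/A_{n,k})$ for a kernel $\mathbf F$. The estimator $\widehat{EXR}_p(a)$ is the root $t$ of
$$\sum_i\mathbf F_i\,|p-\mathbf 1_{B_i\le t}|\,(B_i-t)=0,$$
and
$$\widehat{CEA}_p(a)=\frac{\sum_i\mathbf F_iB_i\mathbf 1_{B_i>\widehat{EXR}_p(a)}}{\sum_i\mathbf F_i\mathbf 1_{B_i>\widehat{EXR}_p(a)}}.\tag{1}$$
Formula (2) of [4] has no indicator in its denominator, so it targets $\mathbb E[B\mathbf 1_{B>EXR_p(a)}\mid A=a]$. Our results hold for that version and that target as well, with the same proofs.

The model is
$$A=\Sigma G,\qquad B=\Sigma Z,\tag{2}$$
where $G$ is a Gaussian curve, $\Sigma$ is the volatility of the period, and $Z$ is an innovation. We write
$$\varphi(\varepsilon)=-\ln\mathbb P(\|G\|\le\varepsilon),\qquad \mathfrak d(\varepsilon)=\ln\frac{\mathbb P(\|G\|\le2\varepsilon)}{\mathbb P(\|G\|\le\varepsilon)}.$$

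## 3. Pointwise Convergence

The letters $c,C,C'$ denote positive constants, and "a.co." means almost completely. We use the following hypotheses.

- **(P1)** $G$ is a centered Gaussian vector in $\mathcal F$, not carried by any finite-dimensional subspace.
- **(P2)** Model (2) holds with $\Sigma,G,Z$ independent. The law of $\Sigma$ has support $[s_1,s_2]$, with $0<s_1<s_2<\infty$, and has no atom at $s_1$.
- **(P3)** $Z$ is centered, has no atoms, and $\mathbb Ee^{c|Z|}<\infty$ for some $c>0$.
- **(P4)** $\mathbf F$ is measurable and $C\mathbf 1_{[0,1]}\le\mathbf F\le C'\mathbf 1_{[0,1]}$.
- **(P5)** $k=k_n$ is nondecreasing, $k_n/\ln n\to\infty$ and $k_n/n\to0$.

Two further conditions, which exclude each other, describe the norm.

- **(SV)** $\mathfrak d(\varepsilon/2)/\mathfrak d(\varepsilon)\to1$ as $\varepsilon\to0$.
- **(RV)** $\varphi$ is regularly varying at zero with index $-\alpha$, where $\alpha>0$.

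Under (RV), put $\rho_\alpha=w_\alpha^{-1/2}$, where $w_\alpha$ is the positive root of
$$w\,(1-e^{-\alpha w/2})=\alpha/2.\tag{3}$$
The left side increases with $w$, and $w_\alpha>\max(1,\alpha/2)$.

*Comments on the hypotheses.* By (P1), there are $\ell_j\in\mathcal F^*$ such that the $\ell_j(G)$ are independent standard normal variables and $G=\sum_j\ell_j(G)e_j$ almost surely [17]. Here $(e_j)$ is an orthonormal basis of the Cameron–Martin space $\mathcal H$. Hence $\Sigma=\sigma(A)$ almost surely, where
$$\sigma(a)^2=\lim_{d\to\infty}\frac1d\sum_{j\le d}\ell_j(a)^2 .$$
It follows that
$$CEA_p(a)=\sigma(a)\,c_p,\qquad c_p=\mathbb E[Z\mid Z>e_p(Z)]>0,$$
where $e_p(Z)$ is the expectile of $Z$. The curve thus contains all the information needed. A semi-norm is covered by passing to the completed quotient, provided (P1) holds there. The quantity $\mathfrak d(\varepsilon)/\ln2$ is the effective dimension of $G$ at resolution $\varepsilon$.

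**Theorem 1.** *Assume (P1)–(P5). For almost every $a$, the ratio $R_{n,k}(a)=\widehat{CEA}_p(a)/CEA_p(a)$ has the following properties.*

1. *For every norm, $\limsup_nR_{n,k_n}(a)\le1$ almost surely.*
2. *If (SV) holds, then $R_{n,k_n}(a)\to1$ a.co.*
3. *If (SV) fails, there is $\rho<1$, depending only on $G$ and the norm, such that*
$$\liminf_nR_{n,k_n}(a)\le\max\{\rho,\ s_1/\sigma(a)\}<1\quad\text{almost surely}.$$
*Under (RV), one can take $\rho=\rho_\alpha$.*

*In particular, (SV) is necessary and sufficient for consistency.*

**Proof of Theorem 1.** Let $s(a,h)$ be the smallest maximizer over $[s_1,s_2]$ of
$$s\longmapsto\mathbb P(\|sG-a\|\le h).$$
This is the volatility most likely to produce a curve within distance $h$ of $a$. We use three lemmas, each valid for almost every $a$.

**Lemma 1.** *Assume (P1)–(P4), $k_{1,n}/\ln n\to\infty$ and $k_{2,n}/n\to0$. Then $A_{n,k_{2,n}}\to0$ a.co., and*
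$$\sup_{k_{1,n}\le k\le k_{2,n}}\Big|R_{n,k}(a)-\frac{s(a,A_{n,k})}{\sigma(a)}\Big|\to0\quad a.co.$$

**Lemma 2.** *Assume (P1)–(P2), and write $\sigma=\sigma(a)$.*

*(a) $\limsup_{h\to0}s(a,h)\le\sigma$.*

*(b) Under (SV), $s(a,h)\to\sigma$ as $h\to0$.*

*(c) If (SV) fails, there is $\rho<1$, depending only on $G$ and the norm, and there are $\mu>1$ and $h_i\to0$, such that $s(a,h)\le\max(\rho\sigma,s_1)$ on every interval $[h_i,\mu h_i]$. Under (RV), this holds for each $\rho\in(\rho_\alpha,1)$.*

**Lemma 3.** *Assume (P1), (P2) and (P5). Let $\mu>1$ and $h_i\to0$. Almost surely, the sequence $(A_{n,k_n})_n$ visits $[h_i,\mu h_i]$ for all large $i$.*

Parts 1 and 2 follow from Lemma 1 and Lemma 2(a),(b). For part 3, apply Lemma 1 at the visits given by Lemma 3 to the intervals of Lemma 2(c). Under (RV), let $\rho$ decrease to $\rho_\alpha$. □

## 4. UCNN Convergence

Part 3 of Theorem 1 leaves open the possibility of rescuing the estimator by choosing $k$ from the data. Under (RV), this is impossible. We replace (P5) by the following hypothesis.

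- **(U1)** $k_{1,n}\le k_{2,n}$, $k_{1,n}/\ln n\to\infty$ and $k_{2,n}/n\to0$.

**Theorem 2.** *Assume (P1)–(P4) and (U1). For almost every $a$, with suprema over $k_{1,n}\le k\le k_{2,n}$:*

1. *For every norm, $\sup_k(R_{n,k}(a)-1)_+\to0$ a.co.*
2. *Under (SV), $\sup_k|R_{n,k}(a)-1|\to0$ a.co.*
3. *Under (RV), with $\bar\rho_\alpha=\big(1+\frac{\alpha}{384+20\alpha}\big)^{-1/2}$,*
$$\limsup_n\ \sup_kR_{n,k}(a)\le\max\{\bar\rho_\alpha,\ s_1/\sigma(a)\}<1\quad\text{almost surely}.$$

**Proof of Theorem 2.** Combine Lemma 1 with Lemma 2(a),(b) and the following result.

**Lemma 4.** *Under (P1), (P2) and (RV), $\limsup_{h\to0}s(a,h)\le\max(\bar\rho_\alpha\sigma(a),s_1)$ for almost every $a$.* □

## 5. Practical Consequences

### 5.1. Smoothing Parameter Selection

**Corollary 1.** *Assume (P1)–(P4) and (U1). Let $\hat k$ be any data-driven choice in $[k_{1,n},k_{2,n}]$, such as a cross-validated one. At almost every curve, the resulting estimator is consistent under (SV). Under (RV), it almost surely understates the risk by a fixed fraction for all large $n$.*

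The proof of Lemma 1 uses only positive homogeneity of the risk measure and its Wasserstein continuity at the law of $Z$. The same conclusions therefore hold for the kNN value at risk and the usual expected shortfall, at any level where the quantile of $Z$ is unique and positive.

### 5.2. The Usual Norms

For Brownian motion, $\varphi(\varepsilon)\sim c\,\varepsilon^{-2}$ in the uniform norm and in each $L^q$ norm with $1\le q<\infty$ [18]. For fractional Brownian motion with Hurst index $H$ in the uniform norm, $\varphi(\varepsilon)\sim c\,\varepsilon^{-1/H}$ [19]. All these cases satisfy (RV). Solving (3) gives the following values.

| $H$ | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|
| $\alpha=1/H$ | 4/3 | 2 | 4 | 10 |
| $\rho_\alpha$, rounded up | 0.911 | 0.861 | 0.702 | 0.448 |

Thus, for a Brownian curve with $\sigma(a)\ge s_1/\rho_2$, the estimator understates the risk by at least 13.9% for infinitely many $n$.

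### 5.3. A Consistent Choice

For any $G$ satisfying (P1), consider $\|x\|_*=\sup_je^{-j}|\ell_j(x)|$. Equivalently, represent the curve by $(e^{-j}\ell_j(x))_j$ in the sequence space $c_0$. For a standard normal $\xi$, as $y\to\infty$,
$$\varphi(e^{-y})=-\sum_{j\ge1}\ln\mathbb P(|\xi|\le e^{j-y})=y^2/2+O(y).$$
This function of $y$ is convex by (G2) below, so its derivative is equivalent to $y$. Hence $\mathfrak d(\varepsilon)\sim\ln2\cdot\ln(1/\varepsilon)$, and (SV) holds. A consistent distance therefore always exists in this model.

### 5.4. Small Balls with Random Centers

Put
$$\psi(x,\varepsilon)=-\ln\mathbb P(\|G-x\|\le\varepsilon),\qquad u(\tau,\varepsilon)=\mathbb E\,\psi(\tau G,\varepsilon).$$
The following estimate is used throughout Section 7.

**Proposition 1.** *Under (P1), for all $\tau,\varepsilon>0$,*
$$\varphi\big(\varepsilon/\sqrt{1+\tau^2}\big)\le u(\tau,\varepsilon)\le\varphi\big(\varepsilon e^{-\tau^2/2}\big).\tag{4}$$
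*For $\tau=1$, the factor $\sqrt e$ in the upper bound $\varphi(\varepsilon/\sqrt e)$ cannot be replaced by a smaller universal constant.*

For $\tau=1$, the lower bound is in [16, Corollary 4.4], where the asymptotic upper bound is $2\varphi(\varepsilon/2)$. For the Wiener process in the uniform norm, let $\mathcal K$ and $\mathcal K_0$ be the random-center and centered small-ball constants. Then (4) improves the bound $8\mathcal K_0$ of [16, Remark 6.2] to $\mathcal K\le e\,\mathcal K_0$.

## 6. Conclusions and Prospects

In the scale mixture (2), the norm decides whether the kNN shortfall estimator is consistent. The criterion depends only on centered small balls, and any asymptotic error lies on the unsafe side.

The results have limits. The volatility is constant along each curve, and the observations are independent. The constant $\rho_\alpha$ bounds only the lower limit. The constant $\bar\rho_\alpha$, which is valid at every small radius, is close to one and has not been optimized. We have not shown that the ratio converges under (RV). That question, and the extension to volatility varying along the curve in a general norm, remain open here.

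## 7. Proofs of the Intermediate Results

### 7.1. Gaussian Preliminaries

Let $\gamma$ be the law of $G$. We use four published facts.

**(G1)** Gaussian measures are log-concave [20]. Hence $\psi$ is jointly convex in $(x,\varepsilon)$. For $x$ in the support of $\gamma$, it is finite and continuous in $\varepsilon>0$.

**(G2)** The function $y\mapsto\varphi(e^y)$ is convex. This is the (B)-theorem [21], extended to $\mathcal F$ by the approximation below.

**(G3)** Let $J_\varepsilon(x)=\inf\{\frac12|y|_{\mathcal H}^2:\|x-y\|\le\varepsilon\}$. For $x$ in the support of $\gamma$ [22],
$$\varphi(\varepsilon)+J_\varepsilon(x)\le\psi(x,\varepsilon),\qquad\psi(x,\varepsilon+\varepsilon')\le\varphi(\varepsilon')+J_\varepsilon(x).$$

**(G4)** If a measurable $Y\ge0$ is $L$-Lipschitz along $\mathcal H$, then
$$\mathbb P\big(|Y(G)-\|Y(G)\|_2|>x\big)\le Ce^{-cx^2/L^2},$$
with universal constants [17].

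Put $N(\varepsilon)=-\varepsilon\varphi'(\varepsilon+)>0$. By (G2), $N$ is nonincreasing, and
$$N(\varepsilon)\ln(\varepsilon/\varepsilon')\le\varphi(\varepsilon')-\varphi(\varepsilon)\le N(\varepsilon')\ln(\varepsilon/\varepsilon'),\qquad\varepsilon'<\varepsilon.\tag{5}$$
Since $\mathbb P(\|G\|\le\varepsilon)=O(\varepsilon^d)$ for every $d$, we have $N(\varepsilon)\to\infty$ as $\varepsilon\to0$. Define
$$\Delta_1(\varepsilon)=\varphi(\varepsilon e^{-1/6})-\varphi(\varepsilon),\qquad\Delta_2(\varepsilon)=\Delta_1(\varepsilon e^{-1/6})-\Delta_1(\varepsilon)\ge0.$$
By monotonicity and (5), three conditions are equivalent: (SV), slow variation of $N$, and $\Delta_2/\Delta_1\to0$.

**Finite-dimensional calculus.** Replace $G$ by $G_d=\sum_{j\le d}\ell_j(G)e_j$, and identify the span of $e_1,\dots,e_d$ with Euclidean $\mathbb R^d$. Let $\psi_d,\varphi_d,u_d$ be the corresponding functions.

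Let $X$ be a standard Gaussian vector conditioned on $\|X-x\|\le\varepsilon$. Differentiation in $x$ gives
$$m:=\nabla\psi_d=\mathbb EX,\qquad H:=\nabla^2\psi_d=I-\operatorname{Cov}X.$$
Thus $0\le H\le I$, using (G1). The function $\psi_d$ is even in $x$, with minimum $\varphi_d$ at zero. Since $\varphi_d\le\psi_d(x-m)\le\psi_d(x)-|m|^2/2$,
$$|m|^2\le2(\psi_d-\varphi_d).\tag{6}$$
Differentiating the Gaussian measure of a dilated ball gives
$$\langle x,m\rangle+\varepsilon\,\partial_\varepsilon\psi_d=\mathbb E|X|^2-d=|m|^2-\operatorname{tr}H.$$

Now evaluate at $x=b$, where $b=\tau G_d$. Write
$$w=\tau^2,\qquad\bar H=\mathbb EH(b),\qquad D=\operatorname{tr}\bar H,\qquad M=\mathbb E|m(b)|^2.$$
The bound $|m(x)|\le|x|$ justifies differentiation under the expectation. Gaussian integration by parts gives $\mathbb E[m(b)b^\top]=w\bar H$. Therefore
$$\tau\,\partial_\tau u_d=wD,\qquad-\varepsilon\,\partial_\varepsilon u_d=(1+w)D-M.\tag{7}$$
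Convexity and (6) also give
$$M/2\le u_d-\varphi_d\le wD.\tag{8}$$

Expand $m(b)=\sum_{j\ge1}m_j$ in Hermite chaoses. There is no constant term because $m$ is odd, and $m_1=\bar Hb$. We have
$$M=\sum_j\|m_j\|_2^2,\qquad\sum_jj\|m_j\|_2^2=w\,\mathbb E\operatorname{tr}H^2\le wD.$$
Hence $2M\le wD+\|m_1\|_2^2$, and
$$w\operatorname{tr}\bar H^2\le M\le wD-\tfrac w2\operatorname{tr}\bar H(I-\bar H).\tag{9}$$

**Passage to the limit.** By (G1) and the almost sure convergence $G_d\to G$, we have $\varphi_d\to\varphi$ and $\psi_d(\tau G_d,\varepsilon)\to\psi(\tau G,\varepsilon)$ almost surely. By (6), the function $\sqrt{2(\psi_d-\varphi_d)}$ is 1-Lipschitz. Thus (G4) gives uniform integrability, so $u_d\to u<\infty$. With $v(\tau,\varepsilon)=u(\tau,\varepsilon)-\varphi(\varepsilon)$, it also gives, for $0<\eta<1$,
$$\mathbb P\big(|\psi(\tau G,\varepsilon)-u(\tau,\varepsilon)|>\eta\,v(\tau,\varepsilon)\big)\le C\exp\big(-c\eta^2v(\tau,\varepsilon)/\tau^2\big).\tag{10}$$

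**Proof of the bounds in Proposition 1.** The lower bound is Jensen's inequality, since $G-\tau G'$ has the law of $\sqrt{1+\tau^2}\,G$ for an independent copy $G'$. For the upper bound, (7) and (9) give
$$\frac{d}{d\tau}u_d\big(\tau,\varepsilon_0e^{\tau^2/2}\big)=\tau(M-wD)\le0.$$
Integrate from $\tau=0$ and let $d\to\infty$. Optimality is proved after Lemma 7. □

In particular, (4) holds in each dimension $d$, and (4) and (5) imply
$$v(\tau,\varepsilon)\ge\tfrac12\ln(1+\tau^2)\,N(\varepsilon).\tag{11}$$

### 7.2. Comparison of Two Volatilities

For a curve $g$, put $f_h(t)=\psi(tg,th)$. This function is convex in $t$. For $a=\sigma g$,
$$\mathbb P(\|sG-a\|\le\sigma h)=\exp\{-f_h(\sigma/s)\}.$$
Consequently,
$$t_0<t_1\ \text{ and }\ f_h(t_0)>f_h(t_1)\quad\Longrightarrow\quad s(a,\sigma h)\le\max(\sigma/t_0,\ s_1).\tag{12}$$

For $0<\kappa\le1$, call $(\tau,\varepsilon)$ **$\kappa$-steep** if $D-M\ge\kappa D$ at that point for all large $d$.

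**Lemma 5.** *Fix $\tau>0$, $\lambda\in(0,1)$ and $\kappa\in(0,1]$. There are $\mu>1$ and $c,C>0$ with the following property. If $(\tau,\varepsilon)$ is $\kappa$-steep and $g\sim\gamma$, then, with probability at least $1-Ce^{-cN(\varepsilon)}$,*
$$f_h(\lambda\tau)>f_h(\tau)\qquad\text{for all }h\in[\varepsilon/\tau,\ \mu\varepsilon/\tau].$$

**Proof.** Take $\mu=1+(1-\lambda)\kappa/(2+2w)$, so that $\lambda\mu<1$. The tangent plane of the convex function $u_d$, together with (7), gives
$$u_d(\lambda\tau,\lambda\mu\varepsilon)-u_d(\tau,\varepsilon)\ge(1-\lambda)(D-M)-(\mu-1)(1+w)D\ge\tfrac12(1-\lambda)\kappa D.$$
Use (8) and let $d\to\infty$. With $c_0=(1-\lambda)\kappa/(2w)$, we obtain
$$\Gamma:=u(\lambda\tau,\lambda\mu\varepsilon)-u(\tau,\varepsilon)\ge c_0\,v(\tau,\varepsilon).$$
Since $\varphi$ decreases, $v(\lambda\tau,\lambda\mu\varepsilon)\le\Gamma+v(\tau,\varepsilon)$. The sum of these two values of $v$ is therefore at most $(1+2/c_0)\Gamma$.

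Apply (10) at both points with $\eta<(1+2/c_0)^{-1}$, and use (11). With the stated probability,
$$\psi(\lambda\tau g,\lambda\mu\varepsilon)>\psi(\tau g,\varepsilon).$$
For $h$ in the stated interval, the left side is at most $f_h(\lambda\tau)$ and the right side is at least $f_h(\tau)$. □

**Lemma 6.** *Steepness holds in the following cases.*

*(a) If $w=\tau^2<1$, every $(\tau,\varepsilon)$ is $(1-w)$-steep.*

*(b) Suppose $\Delta_2(\varepsilon)>\beta\Delta_1(\varepsilon)$ with $\beta>0$, and put $\theta=\beta/(64+20\beta)$. If $1\le w<1+\theta$, then $(\tau,\varepsilon)$ is $(1+\theta-w)$-steep.*

*(c) Under (RV), if $1<w<w_\alpha$, there is $\kappa>0$ such that $(\tau,\varepsilon)$ is $\kappa$-steep for arbitrarily small $\varepsilon$.*

**Proof.** Part (a) follows from (9).

*(b)* The strict inequality between $\Delta_2$ and $\Delta_1$ holds for $\varphi_d$ when $d$ is large. We work in that dimension and omit the index $d$ and the argument $\varepsilon$. Note that $1\le w\le4/3$.

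Let $x_i\in[0,1]$ be the eigenvalues of $\bar H$. Let $\Pi$ be the spectral projection for the eigenvalues above $1/2$, and let $r$ be its rank. Put $\Pi^\perp=I-\Pi$ and
$$T_1=\sum_{x_i>1/2}(1-x_i),\qquad T_2=\sum_{x_i\le1/2}x_i,\qquad T=T_1+T_2.$$
Then $D\le r+T$, and (9) gives
$$D-M\ge T/4-(w-1)D.\tag{13}$$
Also $\mathbb E\langle m(b),\Pi b\rangle=w(r-T_1)$ and $\mathbb E\langle m(b),\Pi^\perp b\rangle=wT_2$. We now bound $r$ from both sides.

*Lower bound on $r$.* Convexity at $b$, and $H\le I$ at zero, give
$$u-wT_2\le\mathbb E\psi(\Pi b)\le\varphi+wr/2.\tag{14}$$
Using $H\le I$ at $b$, and then (14),
$$\mathbb E\psi(\Pi^\perp b)\le u-w(r-T_1)+wr/2\le\varphi+wT.$$
By Jensen's inequality, the centered Gaussian law with covariance $I+w\Pi^\perp$ gives the ball of radius $\varepsilon$ a mass of at least $e^{-\varphi-wT}$. Its density is at most $(1+w)^{r/2}$ times that of the centered Gaussian law with covariance $(1+w)I$. With $L=\frac12\ln(1+w)>1/3$, this yields
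$$\varphi(\varepsilon e^{-L})-\varphi(\varepsilon)\le Lr+wT.$$
By (G2), the left side divided by $L$ increases with $L$. Hence
$$6\Delta_1+3\Delta_2\le r+4T.\tag{15}$$

*Upper bound on $r$.* By (8) and (9),
$$u-\varphi\ge\tfrac w2\sum_ix_i^2\ge\tfrac w2(r-2T_1).$$
The function $\chi(x)=|x|^2/2-\psi(x)+\varphi$ is convex and vanishes at zero. The last inequality and (14) give $\mathbb E\chi(\Pi b)\le wT$.

Take $\lambda=(3w)^{-1/2}<1$. Then $\mathbb E\chi(\lambda\Pi b)\le\lambda wT$. Apply (4), followed by Jensen's inequality conditionally on $\Pi b$:
$$\varphi+\Delta_1\ge\mathbb E\psi(\lambda b)\ge\mathbb E\psi(\lambda\Pi b)\ge\varphi+r/6-\lambda wT.$$
Since $6\lambda w=\sqrt{12w}\le4$, we get
$$r\le6\Delta_1+4T.\tag{16}$$

Together, (15) and (16) give $3\Delta_2\le8T$ and $D\le6\Delta_1+5T$. Thus $D\le(16/\beta+5)T$, that is, $T/4\ge\theta D$. Substitution in (13) proves (b).

*(c)* Put $q=2w(1-e^{-\alpha w/2})$, so that $q<\alpha$. Choose $\alpha'\in(q,\alpha)$. Then choose $\nu>1$ so close to one that
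$$q':=\frac{1-\nu^{-\alpha'}}{\nu-1}>q,$$
and fix $q''\in(q,q')$.

There are arbitrarily small $\varepsilon$ with $u(\tau,\varepsilon)>\nu^{\alpha'}u(\tau,\nu\varepsilon)$. Otherwise $u(\tau,\varepsilon)=O(\varepsilon^{-\alpha'})$, which contradicts $u\ge\varphi$ and (RV). At such an $\varepsilon$, convexity gives, for large $d$,
$$W:=-\varepsilon\,\partial_\varepsilon u_d\ge q'u_d.$$
By (4) and (RV), $\liminf_{\varepsilon\to0}\varphi/u\ge e^{-\alpha w/2}$. For small $\varepsilon$ and large $d$, (8) therefore gives
$$wM\le2w(u_d-\varphi_d)\le q''u_d.$$
By (7),
$$(1+w)(D-M)=W-wM\ge(1-q''/q')W.$$
In particular $D\ge M$, so $W\ge wD$. This proves steepness with $\kappa=(1-q''/q')\,w/(1+w)$. □

### 7.3. Scales of Constant Effective Dimension

Call a sequence $h_i\to0$ **flat** if $N(xh_i)/N(h_i)\to1$ for every $x>0$.

**Lemma 7.** *For $\gamma$-almost every $g$, simultaneously for all flat sequences and all $t>0$,*
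$$\frac{f_{h_i}(t)-\varphi(h_i)}{N(h_i)}\longrightarrow\frac{t^2}2-\ln t.$$

**Proof.** The function $\sqrt{2J_\varepsilon}$ is 1-Lipschitz along $\mathcal H$. The mean $j(\varepsilon)=\mathbb EJ_\varepsilon(G)$ is finite, convex and nonincreasing. It tends to infinity as $\varepsilon\to0$, because $G\notin\mathcal H$ almost surely.

Fix $\eta>0$, and apply (G4) and Borel–Cantelli at the radii where $j$ equals $(1+\eta)^l$, for large integers $l$. Monotonicity of $J_\varepsilon$ controls the intermediate radii. Letting $\eta\to0$, we obtain
$$J_\varepsilon(g)/j(\varepsilon)\to1\quad\text{as }\varepsilon\to0,\text{ for almost every }g.\tag{17}$$

Let $(h_i)$ be flat and write $N_i=N(h_i)$. By (5),
$$\varphi(xh_i)-\varphi(h_i)=(-\ln x+o(1))N_i.$$
Using (G3), (4) and the identity $J_{\tau\varepsilon}(\tau g)=\tau^2J_\varepsilon(g)$, we have for all $R,\tau>0$
$$\frac1{\tau^2}\left[\varphi\Big(\frac{(R+\tau)\varepsilon}{\sqrt{1+\tau^2}}\Big)-\varphi(R\varepsilon)\right]\le j(\varepsilon)\le\varphi(\varepsilon/\sqrt e)-\varphi(\varepsilon).$$
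Take $\varepsilon=xh_i$ and divide by $N_i$. The right side tends to $1/2$. The left side tends to
$$\tau^{-2}\left[\tfrac12\ln(1+\tau^2)-\ln(1+\tau/R)\right].$$
Letting $R\to\infty$ and then $\tau\to0$ gives $j(xh_i)\sim N_i/2$ for every $x>0$.

Finally, (G3) gives, for $0<x<1$,
$$\varphi(th_i)+t^2J_{h_i}(g)\le f_{h_i}(t)\le\varphi((1-x)th_i)+t^2J_{xh_i}(g).$$
Use (17), let $i\to\infty$, and then let $x\to0$. □

Under (SV), every sequence is flat, and this proof gives
$$u(1,\varepsilon)\ge\varphi(\varepsilon)+j(\varepsilon)=\varphi(\varepsilon)+(\tfrac12+o(1))N(\varepsilon).$$
For $1\le c<\sqrt e$ and small $\varepsilon$, the right side exceeds $\varphi(\varepsilon/c)$. Section 5.3 supplies a norm satisfying (SV), so the optimality in Proposition 1 follows.

### 7.4. Proofs of Lemmas 2 and 4

Write $a=\sigma g$ with $g\sim\gamma$.

**Proof of Lemma 2(b).** The limit in Lemma 7 has its unique minimum at $t=1$. By convexity, $s(a,\sigma h_i)\to\sigma$ along every flat sequence. Under (SV), all sequences are flat. □

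**Proof of Lemma 2(a).** Fix rational $\tau,\lambda\in(0,1)$, and take $\mu$ from Lemma 5 with $\kappa=1-\tau^2$. For an integer $R\ge2$, call a radius $h$ *$R$-active* if
$$N(h/R)>(1+1/R)\,N(Rh).$$
Let $i_1<i_2<\cdots$ be the positive indices for which $[\mu^{-i},\mu^{-i+1}]$ contains such a radius. Choose an integer $L$ with $\mu^L\ge R\mu$. Each of these indices satisfies
$$N(\mu^{-i-L})>(1+1/R)\,N(\mu^{-i+L}).$$
Since $i_{l+2L}\ge i_l+2L$, the values $N(\mu^{-i_l})$ grow at least geometrically in $l$. Hence $\sum_l\exp\{-cN(\mu^{-i_l})\}<\infty$ for every $c>0$.

Apply Lemmas 5 and 6(a) with $\varepsilon=\tau\mu^{-i_l}$, followed by Borel–Cantelli and (12). For almost every $g$ and every $R$,
$$s(a,\sigma h)\le\sigma/(\lambda\tau)\quad\text{at all sufficiently small $R$-active radii }h.\tag{18}$$

Suppose $s(a,\sigma h_i)>\sigma/(\lambda\tau)$ along some sequence $h_i\to0$. By (18), for each $R$ only finitely many $h_i$ are $R$-active. The sequence is therefore flat. Then $s(a,\sigma h_i)\to\sigma$ by Lemma 7, a contradiction. Letting $\lambda\tau\to1$ proves (a). □

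**Proof of Lemma 2(c).** If (SV) fails, there are $\beta>0$ and $\varepsilon_i\to0$ with $\Delta_2(\varepsilon_i)>\beta\Delta_1(\varepsilon_i)$. Lemma 6(b) gives $\tau>1$ and $\kappa>0$ such that every $(\tau,\varepsilon_i)$ is $\kappa$-steep. Choose $\lambda\in(1/\tau,1)$.

Pass to a subsequence with $N(\varepsilon_i)\ge i$. Lemma 5, Borel–Cantelli and (12) give the claim for all large $i$, with $\rho=1/(\lambda\tau)$ and $h_i=\sigma\varepsilon_i/\tau$.

Under (RV), given $\rho\in(\rho_\alpha,1)$, choose $\tau\in(1/\rho,\sqrt{w_\alpha})$ and $\lambda=1/(\rho\tau)$. Then argue in the same way, using Lemma 6(c). □

**Proof of Lemma 4.** Under (RV),
$$\Delta_2/\Delta_1\to e^{\alpha/6}-1>\alpha/6.$$
Lemma 6(b) thus applies at every small $\varepsilon$, with $\beta=\alpha/6$ and $\theta=\alpha/(384+20\alpha)$. Fix $1<\tau<\sqrt{1+\theta}$ and $\lambda<1$, and apply Lemma 5 at $\varepsilon_i=\mu^{-i}$. The corresponding intervals cover all small radii.

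By (5) and (RV), $N(\varepsilon)\ge c\varphi(\varepsilon)$ for small $\varepsilon$, so the failure probabilities are summable. Borel–Cantelli and (12) give
$$\limsup_{h\to0}s(a,h)\le\max\{\sigma/(\lambda\tau),\ s_1\}.$$
Let $\lambda\tau$ increase to $\sqrt{1+\theta}$. □

### 7.5. Proof of Lemma 1

**Step 1: the volatility in a small ball concentrates.** Let $\mathbf B=\{x:\|x-a\|\le h\}$ and $f(t)=-\ln\gamma(t\mathbf B)$, for $t\in I=[1/s_2,1/s_1]$. Conditionally on $A\in\mathbf B$, the law of $1/\Sigma$ has density proportional to $e^{-f}$ with respect to its unconditional law.

For almost every $a$ we have $\sum_j\ell_j(a)^2=\infty$. There are therefore $\ell\in\mathcal F^*$ with $\mathbb E\ell(G)^2=1$ and $|\ell(a)|$ arbitrarily large. The probability measure $\gamma'$ proportional to $e^{\ell^2/4}\gamma$ is Gaussian. Uniformly on $I$,
$$f(t)=-\ln\gamma'(t\mathbf B)+t^2\ell(a)^2/4+\text{const}+O(h).$$
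The first term is convex by (G1). For fixed $\delta>0$, all second differences of $f$ with step $\delta$ in $I$ are thus at least $\delta^2\ell(a)^2/2-O(h)$. Since $\ell$ is arbitrary, their infimum $K_h$ tends to infinity as $h\to0$.

Let $t^*=1/s(a,h)$, which minimizes $f$ on $I$. By convexity, for points of $I$,
$$f(t)-f(t')\ge K_h\qquad\text{if }t\ge t^*+2\delta\text{ and }t'\in[t^*,t^*+\delta].$$
The same holds on the left of $t^*$. By (P2), subintervals of $I$ of length $\delta$ have probability bounded below. It follows that, for every $\delta>0$,
$$\mathbb P\big(|\Sigma-s(a,h)|>\delta\ \big|\ \|A-a\|\le h\big)\to0\quad\text{as }h\to0.\tag{19}$$

**Step 2: the empirical law of the neighbors.** Fix $\delta>0$, and choose $h_0$ such that the probability in (19) is at most $\delta$ for $h\le h_0$. Chernoff's bound gives $\mathbb P(A_{n,k_{2,n}}>h_0)\le e^{-cn}$ for large $n$. This holds for every $h_0>0$ and proves the first assertion.

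By (G1), distances have no ties. Given $A_{n,k}=h$, the $k-1$ closer observations, taken in random order, are independent draws from the law conditioned on the ball. The weights $\omega_i=\mathbf F_i/\sum_j\mathbf F_j$ are at most $C/k$. Write $s=s(a,A_{n,k})$. On $\{A_{n,k}\le h_0\}$, Hoeffding's inequality gives
$$\sum_i\omega_i|\Sigma_i/s-1|\le C(\delta+1/k),$$
except on an event of probability at most $e^{-c_\delta k}$.

The $Z_i$ are independent of all the curves and volatilities. By (P3) and Bernstein's inequality, outside a further event of probability $C_\delta e^{-c_\delta k}$,
$$\sum_i\omega_i|B_i/s-Z_i|\le C(\delta+1/k),\qquad W_1\Big(\sum_i\omega_i\delta_{Z_i},\ \mathcal L(Z)\Big)\le\delta.$$
Here $W_1$ is the Wasserstein distance. For the second bound, a $W_1$-neighborhood of $\mathcal L(Z)$ contains a neighborhood defined by the integrals of $|z|$ and of finitely many bounded continuous functions.

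These failure probabilities are summable over $k_{1,n}\le k\le k_{2,n}$ and over $n$. Hence the weighted empirical law of the $B_i/s$ converges to $\mathcal L(Z)$ in $W_1$, almost completely and uniformly in $k$.

**Step 3: the risk functional.** The expectile is Lipschitz for $W_1$. Indeed, the function $|p-\mathbf 1_{z\le t}|(z-t)$ is 1-Lipschitz in $z$ and decreases in $t$ at rate at least $\min(p,1-p)$. Since $Z$ has no atoms and $\mathbb P(Z>e_p(Z))>0$, the expectile shortfall is $W_1$-continuous at $\mathcal L(Z)$. By positive homogeneity,
$$\sup_k\big|\widehat{CEA}_p(a)/s(a,A_{n,k})-c_p\big|\to0\quad a.co.$$
Multiplying by the bounded factor $s(a,A_{n,k})/(\sigma(a)c_p)$ completes the proof. □

### 7.6. Proof of Lemma 3

Put $P_a(h)=\mathbb P(\|A-a\|\le h)$. We first show that $P_a(\mu h)\ge(1+\eta)P_a(h)$ for some $\eta>0$ and all small $h$.

Choose $\eta$ with $2\eta\|\ell_1\|\|e_1\|=\mu-1$. For $x=a/s$, the map
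$$z\mapsto z+2\eta\,\ell_1(z-x)\,e_1$$
sends the ball of center $x$ and radius $h/s$ into the concentric ball of radius $\mu h/s$. It changes only the first Gaussian coordinate. It therefore multiplies the measure of the smaller ball by $(1+2\eta)(1+O(h))$, uniformly in $s\in[s_1,s_2]$. Integrating over $s$ proves the claim.

Next, $P_a(A_{n,k_n})$ is the $k_n$-th order statistic of $n$ uniform variables. By Chernoff's bound and (P5),
$$nP_a(A_{n,k_n})/k_n\to1\quad\text{almost surely}.$$
Let $n_i$ be the first $n$ with $k_n/n\le(1+\eta/2)P_a(h_i)$. Then $n_i\to\infty$. Since $k_n$ is nondecreasing, $k_{n_i}/n_i\sim(1+\eta/2)P_a(h_i)$. Almost surely, for all large $i$,
$$P_a(h_i)<P_a(A_{n_i,k_{n_i}})<P_a(\mu h_i).$$
Thus $A_{n_i,k_{n_i}}\in[h_i,\mu h_i]$. □
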